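# Memoryless Pivoting Rules for the Simplex Method in Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simplex pivoting rule that reads only the signs of the entries and of the $2\times2$ minors of the current tableau, and is finite on every oriented matroid program from every feasible start. The minors cannot be given up. Every deterministic memoryless rule that reads only the signs of the entries and the outcomes of the ratio tests cycles on some oriented matroid program with three nonbasic variables. Every randomized rule of this kind needs exponentially many pivots in expectation on some such programs.

## 1. A memoryless finite pivoting rule

Take a linear program in the form

$$\text{maximize } x_f \quad\text{subject to}\quad Ax=b,\qquad x_j\ge 0\ \ (j\in E=\{1,\dots,n\}), \tag{1.1}$$

with $m+1$ independent equations, and put $d=n-m$. The sign patterns of the solutions of $Ax=bx_g$ are the covectors of an oriented matroid of rank $d+1$ on $E\cup\{f,g\}$. An *oriented matroid program* is any oriented matroid $M$ of rank $d+1$ on this set, whether or not it comes from a matrix [2, Ch. 10].

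Bland [3] gave two finite simplex rules for (1.1). His Rule I, the least-index rule, is *memoryless*: the current tableau determines the pivot. Its finiteness rests on monotonicity of the objective value, however, and in oriented matroids it can cycle [7]. His Rule II has a finite matroid version [4], but that version keeps a recursion stack. Todd's rule [10] is finite and preserves feasibility in all oriented matroids, but it remembers a lexicographic order tied to the starting basis. The least-index criss-cross method [9] is memoryless and finite, but gives up feasibility.

We ask whether a simplex rule can be both memoryless and finite in every oriented matroid, and how much of the tableau it must read. Theorem 1.1 provides such a rule. Theorem 3.1 shows that the information used by Rule I is not enough.

We write $S+e$ and $S-e$ for adding and removing an element. If $S$ is a basis of $M$ and $e\in S$, then $C(S,e)$ denotes the cocircuit that vanishes on $S-e$ and is positive at $e$. A *tableau* is named by its nonbasic set, that is, by a set $N\subseteq E$ such that $N+g$ is a basis of $M$. Its basic solution and edge directions are

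$$X^N=C(N+g,g),\qquad Z^k=C(N+g,k)\quad(k\in N).$$

For $i\in E\setminus N$, *row* $i$ is the sign vector $Y^i$ on $E$ with $Y^i_i=+$, $Y^i_k=-Z^k_i$ for $k\in N$, and zeros elsewhere.

The tableau is *feasible* if $X^N\ge0$ on $E$, and *nondegenerate* if $X^N$ has no zero on $E\setminus N$. In a feasible tableau, $k\in N$ is a *candidate* if $Z^k_f=+$. When $k$ enters, an element $j\in E$ *may leave* if $Z^k_j=-$ and $N-k+j$ is feasible. The passage to $N-k+j$ is then a *simplex pivot* along the *edge* $N-k$. The method stops if there is no candidate (optimality), or if the chosen candidate has $Z^k\ge0$ on $E$ (unboundedness).

To a tableau $N$, and to the edge $J=N-k$ of a candidate, we attach the sets

$$D(N)=\{Y^i: i\in E\setminus N,\ X^N_i=0\},\qquad H(J)=\{C(J+f+g,\ell):\ell\in J\}.$$

For (1.1), with real edge directions $z^\ell$, the members of $H(N-k)$ are the sign patterns of $z^\ell-(z^\ell_f/z^k_f)z^k$. Thus all the sets $H(N-k)$ and $D(N-k+j)$ can be read off from the signs of the entries and $2\times2$ minors of the tableau $N$.

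An ordering of $E$ *suits* a set $R$ of sign vectors if every member of $R$, read in that order, has a positive first nonzero entry. The *word* $w(R)$ is the alphabetically first ordering that suits $R$.

For the sets above, the word exists and can be found greedily. Append the least unused index at which all remaining vectors are nonnegative, discard the vectors that are positive there, and repeat. Each vector has an index at which it is positive and all the others vanish, so this procedure is never blocked.

Let **Rule W** be the following.

> Among the candidates, enter a $k$ for which $w(H(N-k))$ is alphabetically first. (1.2a)
>
> Among the elements that may then leave, take a $j$ for which $w(D(N-k+j))$ is alphabetically first. (1.2b)

Any ties are broken by least index. The rule is memoryless and makes polynomially many sign tests per pivot.

**THEOREM 1.1.** *In every oriented matroid program, and from every feasible tableau, the simplex method under Rule W never repeats a tableau. Hence it is finite.*

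We use the following standard facts, all of which can be found in [2].

**(F1)** Oriented matroids of rank or corank at most 2 are realizable. In particular, the ordinary ratio test applies in $M/(N-k)$, so some element may leave whenever $Z^k$ has a negative entry in $E$.

**(F2)** (Las Vergnas.) An assignment of signs to the cocircuits, odd under negation, defines an extension by one element if and only if it does so in every contraction of rank 2. An example is the *lexicographic extension* $[e_1^{\alpha_1},e_2^{\alpha_2},\dots]$, which gives a cocircuit $X$ the first nonzero sign among $\alpha_1X_{e_1},\alpha_2X_{e_2},\dots$, or zero if there is none. We omit superscripts $+$.

**(F3)** Every oriented matroid can be perturbed to a uniform one of the same rank without changing any nonzero value of its chirotope. The nonzero entries of every $C(S,e)$ are then unchanged.

**(F4)** (Duality.) A program with a feasible tableau has either an optimal tableau or a covector $X$ with $X_g=0$, $X_f=+$ and $X\ge0$ on $E$.

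As usual, $X\circ X'$ agrees with $X$ where $X$ is nonzero, and with $X'$ elsewhere.

*Observation 1.2.* In rank 2, let $S=\{e_1,e_2\}$ be a basis and let $q=[e_1,e_2,\dots]$. On the old elements, the cocircuit that vanishes at $q$ and has sign $\epsilon$ at $e_2$ equals $\epsilon C(S,e_2)\circ(-\epsilon C(S,e_1))$.

To see this, realize $q$ as $e_1+\delta e_2$ with $\delta>0$ small. The observation applies in rank 2 contractions once the contracted elements are struck from the list. Negative superscripts are handled by reorientation.

Suppose now that $M$ has been extended by an element $h$, which serves as a second objective. Call an edge $J$ *lower* if $J+f+g$ is a basis and $C(J+f+g,\ell)_h=+$ for all $\ell\in J$.

*Observation 1.3.* For a tableau $N$, the restriction of $M/g$ to $N+f+h$ has corank 2. By (F1) there are $c,\eta\in\mathbb R^N$ such that its covectors are the sign patterns of $(z,\ c\cdot z,\ \eta\cdot z)$ for $z\in\mathbb R^N$. The candidates are the $k$ with $c_k>0$. If $c_k\neq0$ and $J=N-k$, then

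$$C(J+f+g,\ell)_h=\operatorname{sign}\bigl(\eta_\ell-(\eta_k/c_k)\,c_\ell\bigr)\qquad(\ell\in J). \tag{1.3}$$

The next lemma, proved in §2, takes the place of monotonicity.

**LEMMA 1.4.** *There is no closed sequence of simplex pivots in which every tableau is nondegenerate and every edge is lower.*

PROOF OF THEOREM 1.1. We show first that neither of the two words selected in (1.2) can increase from one pivot to the next.

*The leaving word.* Given an ordering $\sigma$ of $E$, form $M^\sigma$ by replacing $j$ with $[j,g]$ for $j=\sigma_1,\dots,\sigma_n$ in turn. These replacements do not change $M/g$. So they do not change the tableaux, their rows, their edge directions, or the sets $H(J)$.

If $j\notin N$, its replacement turns a zero in $X^N_j$ into $+$. If $j\in N$, Observation 1.2 shows that it turns $X^N$ into $X^N\circ(-Z^j)$ on $E\setminus N$. Hence in $M^\sigma$ the value of $i\in E\setminus N$ is the first nonzero sign in

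$$X^N_i,\ Y^i_{\sigma_1},\ \dots,\ Y^i_{\sigma_n}.$$

All tableaux of $M^\sigma$ are therefore nondegenerate. Moreover, $N$ is feasible in $M^\sigma$ exactly when it is feasible in $M$ and $\sigma$ suits $D(N)$.

Let $k$ enter at $N$, and take $\sigma=w(D(N))$. The ratio test in $M^\sigma$ yields a $j$ that may leave in $M$ and for which $\sigma$ suits $D(N-k+j)$. So the word selected in (1.2b) is at most $\sigma$.

*The entering word.* Suppose that a pivot along $J$ has led to a nonoptimal tableau $N=J+j$. Put $\pi=w(H(J))$ and extend $M$ by $h=[\pi_1,\dots,\pi_n]$. An edge $J'$ of a candidate is lower exactly when $\pi$ suits $H(J')$. In particular, $J$ is lower.

Apply Observation 1.3 at $N$. Raising $j$ reverses the last pivot, so $c_j<0$. With $\rho=\eta_j/c_j$ we have $\eta_\ell-\rho c_\ell>0$ for all $\ell\in J$. Choose a candidate $k$ minimizing $\rho'=\eta_k/c_k$. Since $k\in J$, we have $\rho'>\rho$.

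If $c_\ell>0$, then $\eta_\ell-\rho'c_\ell\ge0$ by minimality. If $c_\ell\le0$, then $\eta_\ell-\rho'c_\ell\ge\eta_\ell-\rho c_\ell\ge0$. None of the signs (1.3) is zero, because $h$ is nonzero on every cocircuit of $M$ whose support meets $E$. Thus $N-k$ is lower, and the word selected in (1.2a) is at most $\pi$.

Suppose now that a tableau repeats. Around the resulting cycle both words are constant, say $\sigma$ and $\pi$. Extend $M^\sigma$ by $h=[\pi_1,\dots,\pi_n]$. In this extension the cycle consists of simplex pivots through nondegenerate tableaux along lower edges, contrary to Lemma 1.4. ∎

## 2. Lower edges cannot close up

Path-following arguments such as Todd's start at one end of a path, so they never encounter closed components. A memoryless rule may start anywhere, and we must show that no closed components exist.

We use the topological representation theorem [2, Chs. 4 and 5]. The nonzero covectors of an oriented matroid of rank $d+1$ are the sign vectors of the points of $S^d$ in an arrangement of pseudospheres. In the uniform case, any $s\le d$ of the pseudospheres meet in a $(d-s)$-sphere, which carries an induced arrangement, and any $d+1$ have empty intersection. An intersection of closed sides is a ball whenever it has a point that does not lie on all the pseudospheres involved.

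We also use two classical theorems, with homology taken mod 2.

- *Nerve theorem.* A finite union of subcomplexes whose nonempty intersections are all contractible is homotopy equivalent to its nerve.
- *Vietoris–Begle theorem.* A continuous surjection of compact polyhedra whose fibers are acyclic polyhedra induces an isomorphism in homology.

PROOF OF LEMMA 1.4. Suppose that $N_1,\dots,N_p$ is such a cycle. We may assume that its tableaux are distinct. Put $J_t=N_t\cap N_{t+1}$, with subscripts mod $p$. The edges $J_{t-1}$ and $J_t$ are different, since one omits a noncandidate of $N_t$ and the other omits a candidate. In particular, $d\ge2$.

The hypotheses concern only nonzero entries of cocircuits $C(S,e)$, so by (F3) we may assume that the oriented matroid is uniform. Adjoin to $E$ the element $e_0=[g,k_1^-,\dots,k_d^-]$, where $N_1=\{k_1,\dots,k_d\}$. This preserves uniformity. It also preserves the cycle, because $e_0$ is positive at each $X^{N_t}$.

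The circuit on $N_1+e_0+g$ has one sign on $N_1+e_0$ and the opposite sign at $g$. By orthogonality,

$$x_g>0\quad\text{throughout the ball}\quad P=\{x\in S^d: x_e\ge0\text{ for all } e\in E\}. \tag{2.1}$$

Let $F_e=\{x\in P:x_e=0\}$, and let $\Delta$ be the nerve of the sets $F_e$, $e\in E$. Their nonempty intersections are balls. The facets of $\Delta$ are the feasible tableaux. Each ridge of $\Delta$ (a face with $d-1$ elements) is an edge of $P$ and lies in exactly two facets, and the graph of $P$ is connected. Consequently,

$$\text{the only nonzero }(d-1)\text{-cycle of }\Delta\text{ is the sum of all its facets.} \tag{2.2}$$

Put $\Lambda=\{z\in S^d:z_f=z_g=z_h=0\}$. This is a $(d-3)$-sphere, empty if $d=2$. Let $\Lambda_e=\{z\in\Lambda:z_e\ge0\}$. Call a nonempty face $S$ of $\Delta$ *good* if $\bigcap_{e\in S}\Lambda_e\ne\emptyset$, and *bad* otherwise. The good faces form a subcomplex $G$. We claim that

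$$H_{d-2}(G)=0. \tag{2.3}$$

For $d=2$ the complex $G$ is empty, so let $d\ge3$. If $S$ is good, then $\bigcap_{e\in S}\Lambda_e$ is a ball. Indeed, if one of its points vanishes on all of $S$, then $S+f+g+h$ is independent by uniformity, and another of its points is positive on $S$. By the nerve theorem, $G$ is homotopy equivalent to

$$\Omega=\bigcup_{e\in E}F_e\times\Lambda_e .$$

The fiber of the projection $\Omega\to\Lambda$ over $z$ is $\bigcup_{e\in I}F_e$, where $I=\{e\in E:z_e\ge0\}$. By (2.1), neither the sign vector of $z$ nor its negative occurs in $P$, so $\emptyset\neq I\ne E$.

Let $T$ be a covector positive on $E$, and let $y$ be a point with sign vector $(-z)\circ(-T)$. Then $y$ is negative on $I$ and positive on $E\setminus I$. Put

$$Q=\{x:x_e\ge0\text{ for all }e\in E\setminus I\},\qquad Q'=\bigcup_{e\in I}\{x\in Q:x_e\le0\}.$$

The point $y$ shows that $Q$ is a ball, and that every intersection of the sets making up $Q'$ is a ball. So $Q'$ is contractible. Now $Q=P\cup Q'$, and the fiber is $P\cap Q'$. It is nonempty because $Q$ is connected, and it is acyclic by the Mayer–Vietoris sequence. Hence $G$ has the homology of $\Lambda$, which proves (2.3).

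Next, apply Observation 1.3 at a feasible tableau $N$. By uniformity, every $c_\ell$ is nonzero and the plane vectors $v_\ell=(c_\ell,\eta_\ell)$ are pairwise independent. A set $S\subseteq N$ is good exactly when some $z\ne0$ satisfies $c\cdot z=\eta\cdot z=0$ and $z\ge0$ on $S$.

Eliminating $z_k$, we find that $N-k$ is bad exactly when the signs (1.3) are all equal. In particular, lower edges are bad. Equality of these signs says that the determinants $\det(v_k,v_\ell)$, $\ell\ne k$, are all positive or all negative. Each alternative holds for at most one $k$. Therefore $J_{t-1}$ and $J_t$ are the only bad ridges of $N_t$.

Let $\Gamma$ be the $(d-1)$-chain formed by summing $N_1,\dots,N_p$. The ridges $J_t$ cancel in $\partial\Gamma$, so $\partial\Gamma$ is a cycle of $G$. By (2.3), $\partial\Gamma=\partial\Gamma'$ for some sum $\Gamma'$ of good facets. Each $N_t$ is bad, so $\Gamma+\Gamma'$ is a nonzero cycle of $\Delta$. By (2.2), every facet other than the $N_t$ is good.

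On the other hand, (F4) and (2.1) provide an optimal tableau. It is none of the $N_t$, since it has no candidate. All its $c_\ell$ are negative, so $z\ge0$ and $c\cdot z=0$ force $z=0$. This facet is therefore bad, a contradiction. ∎

## 3. Rules that read only signs

The *view* of a feasible tableau consists of the sign vectors $X^N$ and $Z^k$ $(k\in N)$, with all indices visible, together with the set of elements that may leave for each candidate. A *memoryless sign rule* chooses a simplex pivot as a function of the view. It may instead draw the pivot at random, afresh at each step, from a distribution depending only on the view. Rule I and the uniformly random choice of a candidate are examples. No bound is placed on the computation that such a rule may perform.

**THEOREM 3.1.** *For every memoryless sign rule and every integer $r\ge1$, there is an oriented matroid program with $n=15r$ and $d=3$, and a feasible starting tableau, from which the expected number of nondegenerate pivots is at least $2^{n/60}$. If the rule is deterministic, it cycles on this program.*

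By contrast, a real program with $d=3$ has fewer than $2n$ vertices, so every simplex rule makes fewer than $2n$ nondegenerate pivots on it.

We build the program in three stages and number its variables last. The first stage lengthens the threefold twist of the Edmonds–Fukuda–Mandel examples (see [2, §10.4] and [7]).

*Three ladders.* Work in the affine 3-space of points $(\xi_0,\xi_1,\xi_2,\theta)$ with $\xi_0+\xi_1+\xi_2=1$, and read $i$ mod 3. For sufficiently small $\delta>0$, define the affine functions

$$\tau_i=\theta-2r\xi_{i+1},\qquad e_{i,k}=\xi_i-\delta(2k\tau_i-k^2)\quad(1\le k\le 2r).$$

Then

$$e_{i,k}-e_{i,k+1}=2\delta\,(\tau_i-k-\tfrac12), \tag{3.1}$$

so at any point the least member of family $i$ is the one whose $k$ is nearest to $\tau_i$. Together with the plane at infinity $g$, these functions realize an oriented matroid of rank 4.

Its cocircuits vanishing at $g$ are the directions of the lines in which two of the planes meet. Two planes of family $i$ meet in the direction $\pm u_i$, where $u_i$ has

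$$\xi_{i-1}=1,\qquad \xi_i=0,\qquad \xi_{i+1}=-1,\qquad \theta=-2r.$$

Planes of different families meet in directions that tend to $\pm v$ as $\delta\to0$, where $v=(0,0,0,1)$.

Define $f$ to be $+$ on $u_0,u_1,u_2$ and on the directions near $v$, and $-$ on their opposites. On every other cocircuit, let $f$ have the sign of $g$. We check (F2). In the contraction by $\{g,e_{i,k}\}$, these signs are those of the linear form $\theta+4r\xi_{i-1}$. In a rank 2 contraction where $g$ is not a loop, they are those of a small perturbation of $g$. So $f$ defines an extension.

For $1\le k<2r$, consider the tableaux

$$V(i,k)=\{e_{i-1,2r},\,e_{i,k},\,e_{i,k+1}\},\qquad U(i,k)=\{e_{i+1,1},\,e_{i,k},\,e_{i,k+1}\}.$$

*Observation 3.2.* These tableaux are feasible and nondegenerate. The simplex pivots from them are exactly the following.

| from | entering | to |
|---|---|---|
| $V(i,k)$ | $e_{i-1,2r}$ | $U(i,k)$ |
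| $V(i,k)$ | $e_{i,k}$ | $V(i,k+1)$, or off the list if $k=2r-1$ |
| $U(i,k)$ | $e_{i,k}$ | $U(i,k+1)$, or $V(i+1,1)$ if $k=2r-1$ |

Indeed, both basic solutions have $\tau_i=k+\frac12$. As $\delta\to0$, at $V(i,k)$ we have $\xi_{i+1}\to1$ and $\tau_{i-1}\to k+\frac12+2r$. At $U(i,k)$ we have $\xi_{i-1}\to1$ and $\tau_{i+1}\to k+\frac12-2r$. So in both cases all the other functions are positive.

By (3.1), raising $e_{i,k}$ gives a direction near $v$, and raising $e_{i,k+1}$ gives one near $-v$. The third direction is $u_i$ at $V(i,k)$ and $-u_i$ at $U(i,k)$. This identifies the candidates. Finally, two nondegenerate feasible tableaux that share two elements are the two ends of an edge, which identifies the destinations.

*Locks.* Each pair $\lambda=(i,k)$ with $k$ odd is called a *lock*, so that each family has $r$ locks. For a given lock, write

$$a=e_{i-1,2r},\qquad p=e_{i,k},\qquad t=e_{i,k+1},$$

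and adjoin to $E$ the element $q=[p,a,t,g^-]$. Do this for the locks one after another. Let $X,Z^a,Z^p,Z^t$ be the basic solution and directions of $V(i,k)=\{a,p,t\}$ just before $q$ is adjoined.

The element $q$ is negative at $X$. It is positive at every other nondegenerate feasible tableau, since there $p,a,t$ are nonnegative and not all zero. We replace $V(i,k)$ in our list by

$$L_\lambda=\{a,p,q\},\qquad L'_\lambda=\{p,t,q\},\qquad L''_\lambda=\{a,t,q\}.$$

By Observation 1.2, their basic solutions are $X\circ Z^t$, $X\circ Z^a$ and $X\circ Z^p$ on the old elements, so they are feasible and nondegenerate. The same observation gives the directions of the three new edges:

$$L_\lambda\to L'_\lambda:\ (-Z^t)\circ Z^a,\qquad L_\lambda\to L''_\lambda:\ (-Z^t)\circ Z^p,\qquad L''_\lambda\to L'_\lambda:\ Z^a\circ(-Z^p). \tag{3.2}$$

All three are positive at $f$, and the old edges keep their directions. We conclude the following.

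*Observation 3.3.* The pivot that led to $V(i,k)$ now leads to $L_\lambda$. The candidates there are $a$ and $p$, and in either case $t$ leaves. Entering $a$ leads to $L'_\lambda$, and from there only to $U(i,k)$. Entering $p$ leads to $L''_\lambda$, and from there either to $L'_\lambda$ or along the old edge $\{a,t\}$.

*Twins.* Finally, for each lock adjoin two elements $p'$ and $p''$, each equal to $[p,g,a]$. They are positive at all the listed tableaux, so the pivots between these tableaux are unchanged. Put $T_\lambda=\{p,p',p''\}$. The set $E$ now has $6r+3r+6r=15r$ elements.

*Observation 3.4.* However $E$ is numbered, the view of $L_\lambda$ is unchanged by each of the following operations:

1. exchanging the numbers of $a$ and $p$;
2. exchanging the numbers of $p'$ and $p''$;
3. permuting the numbers within $T_\mu$, for any lock $\mu\ne\lambda$.

To verify this, note first that $-Z^t$ is a direction near $v$, along which every $\tau_i$ increases. It is nonzero on every $e_{i',k'}$ other than $a$ and $p$. For the families $i$ and $i-1$, this follows from (3.1). For the remaining family, observe that $\xi_i$ and $\xi_{i-1}$ increase because $p$ and $a$ stay zero. Hence $\xi_{i+1}$ decreases, and so does every $e_{i+1,k'}$.

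The three directions at $L_\lambda$ are $Z^t$ and the first two in (3.2). The latter two therefore agree with $-Z^t$ on $f$ and on every $e_{i',k'}$ other than $a$ and $p$.

In all three directions, the elements $q,p',p''$ of another lock have the same nonzero sign as that lock's $p$, which heads their lists. For elements adjoined after our $q$, this is the definition of a lexicographic extension. For those adjoined earlier, it holds in $Z^t$ by that definition and then follows from (3.2).

The twins of $\lambda$ itself have signs $+,+,0$ in the directions that raise $a,p,q$, respectively. Lastly, every basic variable is positive, and both ratio tests return $t$, which lies in no $T_\mu$. This proves the observation.

PROOF OF THEOREM 3.1. Given a numbering of $E$, let $P_\lambda$ be the probability that the rule enters $p$ at $L_\lambda$. Call $\lambda$ *open* if $P_\lambda>\frac12$ under every permutation of the numbers within $T_\lambda$.

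Fix the numbers outside $T_\lambda+a$. Suppose that $\lambda$ is open both when $a$ has number $\alpha$ and when $a$ has number $\beta\ne\alpha$. Give $p$ the number $\beta$ in the first case and $\alpha$ in the second. By Observation 3.4 the two views coincide. In this view the rule would enter each of $\alpha$ and $\beta$ with probability above $\frac12$, which is impossible. Hence, under a uniformly random numbering, each lock is open with probability at most $\frac14$.

Choose a numbering with at most $3r/4$ open locks. For each lock that is not open, permute the numbers within $T_\lambda$ so that $P_\lambda\le\frac12$. By Observation 3.4 these permutations do not interfere with one another. Each of the three families now has at least $r/4$ locks with $P_\lambda\le\frac12$.

Start at $L_{(0,1)}$. By Observations 3.2 and 3.3, a run from $L_{(i,1)}$ goes on to $L_{(i+1,1)}$ unless it enters $p$ at every lock of family $i$. Whatever has happened earlier, this has probability at most $2^{-r/4}$. The expected number of such attempts is therefore at least $2^{r/4}=2^{n/60}$, and each begins with a nondegenerate pivot. For a deterministic rule, $P_\lambda\le\frac12$ means $P_\lambda=0$, so every attempt fails and the rule cycles. ∎

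## 4. Concluding remarks

Rule W is built from old parts. With its two words held fixed, it combines the lexicographic ratio test of Dantzig, Orden and Wolfe [5] with the parametric objective of Gass and Saaty [8]. The use of lexicographic path following to obtain a feasible finite method in oriented matroids is Todd's [10]. We have added the recovery of both orderings from the current tableau, in such a way that they can change only finitely often. That step is what makes Lemma 1.4 necessary. A related difficulty with closed components appears in Santos's study of the simplices of a triangulation that meet a segment [11].

Fukuda [7] showed that Rule I can cycle in an oriented matroid. Theorem 3.1 extends this to every deterministic memoryless sign rule, already for $n=15$. The classification of pivoting rules by the information they read has been developed by Disser, Loho, Maat and Mosis [6], who obtain lower bounds on running time for several classes of rules on real programs.

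Bland [3] connected his rules' indifference to the magnitudes of the reduced costs with their origin in oriented matroids. The two theorems above show that a deterministic memoryless simplex rule in that setting cannot rely on the signs of the entries and the ratio tests alone, and that the signs of the $2\times2$ minors suffice.

Because Rule W is memoryless, it arranges all feasible tableaux of a program in a forest, rooted at the tableaux where it stops, in which the parent of a tableau is computed from that tableau alone. This is the structure required by the reverse search method of Avis and Fukuda [1].

We claim no bound on the number of pivots of Rule W beyond the number of feasible tableaux. We also leave open whether a deterministic sign rule with a bounded number of memory states can be finite on every oriented matroid program.
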